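\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts, amsmath, amsthm, amssymb, bm}
\usepackage[authoryear]{natbib}
\usepackage[margin=1.25in]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{definition}{Definition}[section]
\newtheorem*{remark}{Remark}

\newcommand{\bfe}{\mathbf{e}}
\newcommand{\bft}{\mathbf{t}}
\newcommand{\bfw}{\mathbf{w}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfz}{\mathbf{z}}
\newcommand{\bfA}{\mathbf{A}}
\newcommand{\bfB}{\mathbf{B}}
\newcommand{\bfD}{\mathbf{D}}
\newcommand{\bfF}{\mathbf{F}}
\newcommand{\bfG}{\mathbf{G}}
\newcommand{\bfI}{\mathbf{I}}
\newcommand{\bfJ}{\mathbf{J}}
\newcommand{\bfL}{\mathbf{L}}
\newcommand{\bfP}{\mathbf{P}}
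\newcommand{\bfQ}{\mathbf{Q}}
\newcommand{\bfR}{\mathbf{R}}
\newcommand{\bfS}{\mathbf{S}}
\newcommand{\bfT}{\mathbf{T}}
\newcommand{\bfX}{\mathbf{X}}
\newcommand{\bfY}{\mathbf{Y}}
\newcommand{\bfZ}{\mathbf{Z}}
\newcommand{\rmE}{\mathrm{E}}
\newcommand{\rmP}{\mathrm{P}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bmTheta}{\bm{\Theta}}
\newcommand{\bmPi}{\bm{\Pi}}
\newcommand{\bmone}{\bm{1}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\abs}[1]{\lvert #1 \rvert}
\newcommand{\trace}[1]{\mathrm{trace}\{#1\}}
\newcommand{\nullspace}[1]{\mathrm{null}\{#1\}}
\newcommand{\rank}[1]{\mathrm{rank}\{#1\}}
\newcommand{\spanof}[1]{\mathrm{span}\{#1\}}
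\newcommand{\const}{\mathrm{const}}

\title{\textbf{On a short proof of consistency for representation-aware spectral clustering}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
Spectral clustering can be constrained so that the representatives of each node, listed in an auxiliary graph $\calR$, are spread proportionally over the clusters. Gupta and Dukkipati bounded the error of an unnormalized and a normalized algorithm for this task under a stochastic block model built from $\calR$. We prove both of their bounds by one short argument. It consists of four lemmas, and the only result it quotes beyond basic linear algebra and probability is the Golden--Thompson trace inequality. The argument also gives slightly more than the original theorems. Their side conditions on the size of the eigengap and on sparsity are not needed, and the bound for the normalized algorithm improves by a factor equal to the number of clusters.
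\end{abstract}

% ============================ %

\section{Introduction}
\label{section:introduction}

Guarantees for spectral clustering \citep{Luxburg2007} are usually proved in a fixed sequence of steps. One computes the eigenvectors of an expected matrix, shows that the observed eigenvectors are close to them after a rotation, and argues that $k$-means tolerates the difference \citep{Rohe2011, LeiRinaldo2015}. \citet{Kleindessner2019} carried out this program under a group fairness constraint, and \citet{GD2022a} did so under a more general constraint imposed at every node. The resulting proofs are long, especially for the normalized algorithm, where the inverse square root of a random matrix must be controlled. In this paper, we show that most of this work can be avoided.

\subsection{Problem setting}
\label{section:problem_setting}

Two graphs are given on the same $N$ nodes. The \textit{similarity graph} $\calG$ is to be split into $K$ clusters. The \textit{representation graph} $\calR$ records who can speak for whom, and each cluster should receive a share of every node's representatives that is proportional to its size. The algorithms \textsc{URepSC} and \textsc{NRepSC} of \citet{GD2022a} pursue this goal by running spectral clustering inside a subspace determined by $\calR$. The main results of that paper, its Theorems 4.1 and 4.2, bound the fraction of nodes that these algorithms misplace when $\calG$ is random and has planted clusters that meet the requirement. These are the results we reprove.

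\subsection{Contributions and results}
\label{section:contributions_and_results}

The original proof has eleven lemmas. It quotes the inequalities of Hoeffding, Bernstein, and Weyl, the Davis--Kahan theorem, an alignment bound of \citet{VuLei2013}, and two results of \citet{LeiRinaldo2015}: their spectral norm bound for sparse random graphs and their lemma on approximate $k$-means. We quote none of these. Four observations, each with a short proof, take their place.

First, on the constraint subspace, the expected Laplacian acts as a multiple of the centering map plus the Laplacian of a graph with no edges between clusters. This identifies its bottom eigenspace without constructing eigenvectors (Lemma~\ref{lemma:expected}).

Second, the only random quantity that must be controlled is the deviation of the Laplacian from its mean, since the degrees sit on its diagonal. Splitting the node pairs into $N$ matchings reduces this to a scalar calculation (Lemma~\ref{lemma:concentration}).

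Third, both algorithms solve a generalized eigenvalue problem on the same subspace. Testing the eigenvalue equation against a single vector handles them together (Lemma~\ref{lemma:cost}). No matrix square root is perturbed, and the normalized case needs no separate proof.

Fourth, every misplaced node produces a long row in the difference between the projections associated with the true and the returned partition (Lemma~\ref{lemma:rounding}). Mistakes can thus be counted without aligning bases or locating centroids.

Section~\ref{section:consistency_results} states the resulting bounds, and Section~\ref{section:discussion} checks that they imply the original ones. Section~\ref{section:proof_of_theorems} derives them from the four lemmas, which are proved in full in Appendix~\ref{appendix:lemmas}.

\subsection{Related results}
\label{section:related_results}

The model and the algorithms studied here are due to \citet{GD2022a, GD2022b}. Their analysis follows that of \citet{Kleindessner2019}, which covers the case where $\calR$ is a disjoint union of cliques. These are the closest earlier proofs, and we know of no later simplification of them.

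Each of our steps adapts a known idea. Comparing Laplacians after adding weight inside the clusters is a familiar device for semirandom block models \citep{Bhaskara2024}. Iterating the Golden--Thompson inequality is the method of \citet{AhlswedeWinter2002}. \citet{Oliveira2009} applied matrix concentration to graphs with independent edges, and Lemma~\ref{lemma:concentration} could also be deduced, up to constants, from the matrix Bernstein inequality \citep{Tropp2012}. Lemma~\ref{lemma:cost} is a residual estimate in the manner of \citet{DavisKahan1970}. \citet{Deng2021} use an estimate of this kind for generalized eigenvalue problems to analyze unconstrained spectral clustering with two blocks.

The trace form of the $k$-means objective appears in \citet{Zha2001}, and \citet{BachJordan2006} interpret rounding as minimizing a distance between projections. \citet{Meila2006} compares two partitions of low cost through a subspace that is close to both. \citet{Meila2012} proves that the resulting distance between partitions is locally equivalent to the misclassification error, and Lemma~\ref{lemma:rounding} is a simple global inequality of the same type. Our contribution is to find forms of these ideas that are quick to prove and that together cover both constrained algorithms.

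% ============================ %

\section{Notation and preliminaries}
\label{section:notation_and_preliminaries}

We identify the nodes with $[N] = \{1, \dots, N\}$ and take $K \geq 2$. The symmetric matrices $\bfA, \bfR \in \{0,1\}^{N \times N}$ are the adjacency matrices of $\calG$ and $\calR$, and $A_{ii} = 0$ for all $i$. We write $\bfD$ for the diagonal degree matrix of $\calG$ and $\bfL = \bfD - \bfA$ for its Laplacian. The all-ones vector is $\bmone$, and the indicator vector of a set $\calC$ is $\bmone_{\calC}$. The Euclidean and spectral norms are denoted by $\norm{\cdot}$, the Frobenius norm by $\norm{\cdot}_F$, and the positive semidefinite order by $\preceq$.

The identity $\bfx^\intercal (\bfD \pm \bfA) \bfx = \sum_{i < j} A_{ij} (x_i \pm x_j)^2$ shows that
\begin{equation}
\label{eq:laplacian_range}
\mathbf{0} \preceq \bfL \preceq 2 \bfD,
\end{equation}
and the same holds for any graph with nonnegative edge weights. The Golden--Thompson inequality \citep{Golden1965, Thompson1965} states that real symmetric matrices $\bfS$ and $\bfX$ of the same size satisfy
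\begin{equation}
\label{eq:golden_thompson}
\trace{e^{\bfS + \bfX}} \leq \trace{e^{\bfS} e^{\bfX}}.
\end{equation}

The \textit{projection of a partition} of $[N]$ is the matrix that replaces each coordinate of a vector by the average over its cluster. It is the orthogonal projection onto the vectors that are constant on each cluster. Its rank is the number of nonempty clusters, and its $i^{th}$ row is $\bmone_{\calC}^\intercal / \abs{\calC}$, where $\calC$ is the cluster containing $i$. A partition with projection $\bfP$ has $k$-means cost $\norm{(\bfI - \bfP) \bfT}_F^2$ on the rows of a matrix $\bfT$. Hence, if a $(1 + \epsilon)$-approximate $k$-means algorithm returns a partition with projection $\hat{\bfP}$, then
\begin{equation}
\label{eq:kmeans}
\norm{(\bfI - \hat{\bfP}) \bfT}_F^2 \leq (1 + \epsilon) \norm{(\bfI - \bfP) \bfT}_F^2
\end{equation}
for the projection $\bfP$ of any partition into $K$ clusters. This is all that we use about $k$-means.

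% ============================ %

\section{Representation constraint and representation-aware spectral clustering}
\label{section:algorithms}

\subsection{Representation constraint}

A cluster $\calC$ holds a fraction $\abs{\calC} / N$ of the representatives of every node exactly when $\bmone_{\calC}$ lies in
\begin{equation*}
\calW = \nullspace{\bfR (\bfI - \bmone \bmone^\intercal / N)}.
\end{equation*}
Let $m = \dim \calW$, and let the columns of $\bfY \in \bbR^{N \times m}$ be an orthonormal basis of $\calW$.

\subsection{The algorithms \textsc{URepSC} and \textsc{NRepSC}}

The two algorithms differ only in a weight matrix $\bfB$, which is $\bfI$ for \textsc{URepSC} and $\bfD$ for \textsc{NRepSC}. Each performs the following steps.
\begin{enumerate}
\item Form $\bfQ = \sqrt{\bfY^\intercal \bfB \bfY}$.
\item Take orthonormal eigenvectors $\bfz_1, \dots, \bfz_m$ of $\bfQ^{-1} \bfY^\intercal \bfL \bfY \bfQ^{-1}$ with eigenvalues $\nu_1 \leq \dots \leq \nu_m$, and let $\bfZ$ have columns $\bfz_1, \dots, \bfz_K$.
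\item Split the rows of $\bfT = \bfY \bfQ^{-1} \bfZ$ into clusters $\hat{\calC}_1, \dots, \hat{\calC}_K$ by $k$-means.
\end{enumerate}
If $\calG$ has an isolated node, we allow \textsc{NRepSC} to return any partition. The proof below excludes isolated nodes, within the stated failure probability, whenever the error bound is nontrivial.

\subsection{Comments on the algorithms}
\label{section:comments}

The vectors $\bft_j = \bfY \bfQ^{-1} \bfz_j$ form a basis of $\calW$, and the first $K$ of them are the columns of $\bfT$. With $\delta_{ij}$ denoting the Kronecker delta, they satisfy
\begin{equation}
\label{eq:basis}
\bft_i^\intercal \bfB \bft_j = \delta_{ij} \quad \text{and} \quad \bft_i^\intercal \bfL \bft_j = \nu_j \delta_{ij}, \qquad i, j \in [m].
\end{equation}
We work only with \eqref{eq:basis}, so $\bfQ$ plays no further role. Multiplying $\bfB$ by a positive number merely rescales $\bfT$ and the $\nu_j$. This does not affect \eqref{eq:kmeans}, so we may scale $\bfB$ as we like.

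% ============================ %

\section{Analysis}
\label{section:analysis}

We recall the random graph model, state the error bounds, compare them with the original ones, and then prove them.

\subsection{$\calR$-SBM}
\label{section:rsbm}

\begin{definition}[$\calR$-SBM; \citealp{GD2022a}]
Fix a graph $\calR$, a partition $\calC_1, \dots, \calC_K$ of $[N]$, and numbers $1 \geq p \geq q \geq r \geq s \geq 0$. The entries $A_{ij}$ with $i < j$ are independent Bernoulli variables. When $R_{ij} = 1$, the mean of $A_{ij}$ is $p$ if $i$ and $j$ share a cluster and $q$ if they do not. When $R_{ij} = 0$, it is $r$ if they share a cluster and $s$ if they do not.
\end{definition}

We write $\calA$, $\calD$, and $\calL = \calD - \calA$ for the expectations of $\bfA$, $\bfD$, and $\bfL$.

\subsection{Consistency results}
\label{section:consistency_results}

The following assumption collects the structural hypotheses shared by the two theorems of \citet{GD2022a}.

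\begin{assumption}
\label{assumption:regular}
Each cluster $\calC_k$ has $N / K$ nodes. In $\calR$, every node has a self-loop and, counting this loop, exactly $d / K$ neighbors in each cluster, where $K \leq d \leq N$. Finally, $\rank{\bfR} \leq N - K$.
\end{assumption}

Adding up the edge probabilities at a node gives $\calD = \bar{d}\, \bfI$, where
\begin{equation*}
\bar{d} = \lambda_1 - p, \qquad \lambda_1 = q d + s (N - d) + (p - q) \frac{d}{K} + (r - s) \frac{N - d}{K}.
\end{equation*}
Since $\bfR \bmone = d \bmone$, the null space of $\bfR$ is orthogonal to $\bmone$. Both lie in $\calW$, so $m \geq K + 1$. Let $\mu_1 \leq \dots \leq \mu_m$ be the eigenvalues of $\bfY^\intercal \calL \bfY$, and put $\gamma = \mu_{K + 1} - \mu_K$. We take $\gamma > 0$ throughout, as the bounds are otherwise vacuous. Applying \eqref{eq:laplacian_range} to $\calL$ gives
\begin{equation}
\label{eq:gap_range}
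0 < \gamma \leq 2 \bar{d} \leq 2 p N.
\end{equation}

Let $\bmTheta, \hat{\bmTheta} \in \{0, 1\}^{N \times K}$ be the membership matrices of the planted and the returned clusters. The error is measured by
\begin{equation*}
M(\bmTheta, \hat{\bmTheta}) = \min_{\bfJ} \frac{1}{N} \norm{\bmTheta - \hat{\bmTheta} \bfJ}_0,
\end{equation*}
where $\bfJ$ ranges over permutation matrices and $\norm{\cdot}_0$ counts nonzero entries. A misplaced node accounts for two such entries, so $M(\bmTheta, \hat{\bmTheta}) \leq 2$. In both theorems, $\calG$ is drawn from $\calR$-SBM, the numbers $\alpha, \epsilon > 0$ are arbitrary, the $k$-means step is $(1 + \epsilon)$-approximate, and $\const(\alpha) = 2^{15} (1 + \alpha)$.

\begin{theorem}[Error bound for \textsc{URepSC}]
\label{theorem:unnormalized}
Under Assumption~\ref{assumption:regular}, with probability at least $1 - 2 N^{-\alpha}$, the output of \textsc{URepSC} satisfies
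\begin{equation*}
M(\bmTheta, \hat{\bmTheta}) \leq \const(\alpha) (2 + \epsilon) \frac{p N \ln N}{\gamma^2}.
\end{equation*}
\end{theorem}

\begin{theorem}[Error bound for \textsc{NRepSC}]
\label{theorem:normalized}
Let $\calQ = \sqrt{\bfY^\intercal \calD \bfY}$, and let $\tilde{\gamma}$ be the gap between the $K^{th}$ and $(K + 1)^{th}$ smallest eigenvalues of $\calQ^{-1} \bfY^\intercal \calL \bfY \calQ^{-1}$. Under Assumption~\ref{assumption:regular}, with probability at least $1 - 2 N^{-\alpha}$, the output of \textsc{NRepSC} satisfies
\begin{equation*}
M(\bmTheta, \hat{\bmTheta}) \leq \const(\alpha) (2 + \epsilon) \frac{p N \ln N}{\tilde{\gamma}^2 (\lambda_1 - p)^2}.
\end{equation*}
\end{theorem}

Because $\calQ^2 = \bar{d}\, \bfI$, we have $\tilde{\gamma} (\lambda_1 - p) = \gamma$. The two bounds are therefore the same number.

\subsection{Discussion}
\label{section:discussion}

Theorem 4.1 of \citet{GD2022a} asserts the bound in Theorem~\ref{theorem:unnormalized}, with the same probability, for some constant $\const(C, \alpha)$. It assumes in addition that $p \geq C \ln N / N$ and $\gamma^2 \geq \const(C, \alpha) (2 + \epsilon) p N K \ln N$. It follows from our result by taking $\const(C, \alpha) = \const(\alpha)$.

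Their Theorem 4.2 assumes $p \geq C \ln N / N$ and three further inequalities. It asserts, again with the same probability, that
\begin{equation*}
M(\bmTheta, \hat{\bmTheta}) \leq 32 (2 + \epsilon) \left[ \frac{8 \const_5(C, \alpha) \sqrt{K}}{\tilde{\gamma}} + \const_1(C, \alpha) \right]^2 \frac{p N \ln N}{(\lambda_1 - p)^2}
\end{equation*}
for suitable constants. If $\const_5(C, \alpha) = 4 \sqrt{1 + \alpha}$ and $\const_1(C, \alpha) \geq 0$, the right side is at least $K$ times the bound in Theorem~\ref{theorem:normalized}. Thus both original theorems are recovered in full. In their special case, \citet{Kleindessner2019} had suspected that the normalized bound was not tight in $K$.

\begin{corollary}[Weak consistency of \textsc{URepSC} and \textsc{NRepSC}]
\label{corollary:weak_consistency}
Fix $\epsilon > 0$. If Assumption~\ref{assumption:regular} holds and $\gamma = \omega(\sqrt{p N \ln N})$, then both algorithms achieve $M(\bmTheta, \hat{\bmTheta}) = o(1)$ with probability $1 - o(1)$.
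\end{corollary}

The corresponding corollaries of \citet{GD2022a} require $\gamma = \omega(\sqrt{p N K \ln N})$. The remark in Appendix~\ref{appendix:expected} shows that $\gamma \geq \min\{p - q, r - s\} N / K$ for every $\calR$ satisfying Assumption~\ref{assumption:regular}. For fixed probabilities with $p > q$ and $r > s$, Corollary~\ref{corollary:weak_consistency} therefore applies whenever $K = o(\sqrt{N / \ln N})$.

\subsection{Proof of Theorems \ref{theorem:unnormalized} and \ref{theorem:normalized}}
\label{section:proof_of_theorems}

Let $\bfP$ and $\hat{\bfP}$ be the projections of the planted and the returned partition, and let $\calU = \spanof{\bmone_{\calC_1}, \dots, \bmone_{\calC_K}}$ be the range of $\bfP$. Under Assumption~\ref{assumption:regular}, we show that
\begin{enumerate}
\item $\calU$ is the bottom eigenspace of $\calL$ within $\calW$, and $\bfL$ is close to $\calL$ (Lemmas~\ref{lemma:expected} and \ref{lemma:concentration});
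\item the planted partition consequently has a small $k$-means cost (Lemma~\ref{lemma:cost});
\item $\hat{\bfP}$ must then be close to $\bfP$, which leaves room for few mistakes (Lemma~\ref{lemma:rounding}).
\end{enumerate}
As Section~\ref{section:comments} permits, we take $\bfB = \bfI$ for \textsc{URepSC} and $\bfB = \bfD / \bar{d}$ for \textsc{NRepSC}. The diagonal entries of $\bfL - \calL$ are $D_{ii} - \bar{d}$, so in both cases
\begin{equation}
\label{eq:B_close}
\norm{\bfB - \bfI} \leq \norm{\bfL - \calL} / \bar{d}.
\end{equation}

\begin{lemma}
\label{lemma:expected}
We have $\calU \subseteq \calW$ and $\calL \calU \subseteq \calU$. Moreover, $\bfx^\intercal \calL \bfx \leq \mu_K \norm{\bfx}^2$ for all $\bfx \in \calU$, and $\bfw^\intercal \calL \bfw \geq \mu_{K + 1} \norm{\bfw}^2$ for all $\bfw \in \calW \cap \calU^\perp$.
\end{lemma}

The next lemma is the only probabilistic step.

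\begin{lemma}
\label{lemma:concentration}
If $0 < \eta \leq 4 p N$, then $\rmP(\norm{\bfL - \calL} > \eta) \leq 2 N e^{-\eta^2 / (16 p N)}$.
\end{lemma}

The remaining two lemmas are deterministic and apply to both algorithms.

\begin{lemma}
\label{lemma:cost}
If $\norm{\bfL - \calL} \leq \eta$ and $\bfB$ is positive definite, then $\norm{(\bfI - \bfP) \bfT}_F \leq \frac{6 \eta}{\gamma} \norm{\bfT}_F$.
\end{lemma}

\begin{lemma}
\label{lemma:rounding}
Every partition $\hat{\calC}_1, \dots, \hat{\calC}_K$ satisfies $M(\bmTheta, \hat{\bmTheta}) \leq \frac{4}{K} \norm{\bfP - \hat{\bfP}}_F^2$.
\end{lemma}

\begin{proof}[Proof of Theorems \ref{theorem:unnormalized} and \ref{theorem:normalized}]
Put $\eta = 4 \sqrt{(1 + \alpha) p N \ln N}$. Both theorems claim that $M(\bmTheta, \hat{\bmTheta}) \leq 2^{11} (2 + \epsilon) \eta^2 / \gamma^2$. If $\eta > \gamma / 4$, this holds because $M(\bmTheta, \hat{\bmTheta}) \leq 2$. Otherwise, \eqref{eq:gap_range} gives $\eta \leq \bar{d} / 2 \leq p N$, and Lemma~\ref{lemma:concentration} shows that $\norm{\bfL - \calL} \leq \eta$ with probability at least $1 - 2 N^{-\alpha}$. We work on this event.

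By \eqref{eq:B_close}, $\frac{1}{2} \bfI \preceq \bfB \preceq \frac{3}{2} \bfI$, so the algorithm is well defined. Since $\bfT^\intercal \bfB \bfT = \bfI$, we get $\frac{2}{3} \bfI \preceq \bfT^\intercal \bfT \preceq 2 \bfI$. Hence $\norm{\bfT}_F^2 \leq 2 K$, and the rank-$K$ projection $\bmPi = \bfT (\bfT^\intercal \bfT)^{-1} \bfT^\intercal$ satisfies $\bmPi \preceq \frac{3}{2} \bfT \bfT^\intercal$. For every orthogonal projection $\bfG$ of rank at most $K$, it follows that
\begin{equation*}
\norm{\bfG - \bmPi}_F^2 \leq 2 K - 2\, \trace{\bfG \bmPi} = 2\, \trace{(\bfI - \bfG) \bmPi} \leq 3 \norm{(\bfI - \bfG) \bfT}_F^2.
\end{equation*}
Apply this to $\bfP$ and $\hat{\bfP}$, and then use \eqref{eq:kmeans} and Lemma~\ref{lemma:cost}:
\begin{align*}
\norm{\bfP - \hat{\bfP}}_F^2 &\leq 2 \norm{\bfP - \bmPi}_F^2 + 2 \norm{\hat{\bfP} - \bmPi}_F^2 \\
&\leq 6 (2 + \epsilon) \norm{(\bfI - \bfP) \bfT}_F^2 \leq 432 (2 + \epsilon) K \eta^2 / \gamma^2.
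\end{align*}
Lemma~\ref{lemma:rounding} completes the proof, as $4 \cdot 432 \leq 2^{11}$.
\end{proof}

% ============================ %

\section{Conclusion}
\label{section:conclusion}

Both representation-aware algorithms succeed for the same reason. The planted partition has a small $k$-means cost in the computed embedding, and any two partitions with a small cost have nearby projections. We close with two remarks on the scope of the argument.

\paragraph*{The regularity assumption} The neighbor counts in Assumption~\ref{assumption:regular} serve only to describe the expected graph, through Lemma~\ref{lemma:expected} and the facts $\calD = \bar{d}\, \bfI$ and $m > K$. The rest of the proof applies unchanged to any constraint subspace and any model that has these properties, equal-sized clusters, and independent edges of probability at most $p$.

\paragraph*{Constants and rates} We have not optimized $\const(\alpha)$, and we do not claim that the rate $p N \ln N / \gamma^2$ is the best possible for these algorithms.

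% ============================ %

\appendix

\section{Proof of technical lemmas from Section \ref{section:analysis}}
\label{appendix:lemmas}

\subsection{Proof of Lemma \ref{lemma:expected}}
\label{appendix:expected}

Write $\bar{\bfx} = \bmone \bmone^\intercal \bfx / N$. As $\bfR \bmone = d \bmone$, a vector $\bfx$ lies in $\calW$ exactly when $\bfR \bfx = d \bar{\bfx}$. For $\bfx = \bmone_{\calC_k}$, both sides equal $(d / K) \bmone$. Thus $\calU \subseteq \calW$.

For $i \neq j$, we have $\calA_{ij} = s + (q - s) R_{ij} + \sigma_{ij}$, where $\sigma_{ij}$ is $p - q$ or $r - s$ if $i$ and $j$ share a cluster, and $0$ otherwise. Let $\calL_{\mathrm{in}}$ be the Laplacian with weights $\sigma_{ij}$. These weights are nonnegative and vanish between clusters, so $\calL_{\mathrm{in}}$ is positive semidefinite and vanishes on $\calU$. Laplacians are linear in the edge weights, so for $\bfx \in \calW$,
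\begin{equation}
\label{eq:decomposition}
\calL \bfx = s (N \bfI - \bmone \bmone^\intercal) \bfx + (q - s) (d \bfI - \bfR) \bfx + \calL_{\mathrm{in}} \bfx = a (\bfx - \bar{\bfx}) + \calL_{\mathrm{in}} \bfx,
\end{equation}
where $a = s N + (q - s) d \geq 0$. Hence $\calL$ maps $\calU$ into itself, with eigenvalues $0, a, \dots, a$ there, while $\bfw^\intercal \calL \bfw \geq a \norm{\bfw}^2$ on $\calW \cap \calU^\perp$. The quadratic form of $\calL$ on $\calW$ therefore splits into a block on $\calU$ with eigenvalues $\mu_1, \dots, \mu_K$ and a block on $\calW \cap \calU^\perp$ with eigenvalues $\mu_{K + 1}, \dots, \mu_m$. \qed

\begin{remark}
The proof of the corresponding Lemma 4.4 in \citet{GD2022a} multiplies an inequality by $(p - q) - (r - s)$, which the model allows to be negative. The argument above covers both signs. It also shows that $\gamma$ is the minimum of $\bfw^\intercal \calL_{\mathrm{in}} \bfw$ over unit vectors $\bfw \in \calW \cap \calU^\perp$. Such a vector sums to zero on each cluster, so the terms $(w_i - w_j)^2$ over pairs $i < j$ in a common cluster add up to $N / K$. This gives $\gamma \geq \min\{p - q, r - s\} N / K$.
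\end{remark}

\subsection{Proof of Lemma \ref{lemma:concentration}}

Let $\xi_{ij} = A_{ij} - \calA_{ij}$ and $\abs{\theta} \leq 1 / 2$. The variable $\xi_{ij}$ has mean zero, variance at most $p$, and absolute value at most $1$. Since $e^u \leq 1 + u + u^2$ for $\abs{u} \leq 1$, we have $\rmE[e^{2 \theta \xi_{ij}}] \leq e^{4 p \theta^2}$. With $\bfe_1, \dots, \bfe_N$ denoting the standard basis, write
\begin{equation*}
\bfL - \calL = \sum_{\ell = 1}^N \bfX_\ell, \qquad \bfX_\ell = \sum_{\substack{i < j \\ i + j \equiv \ell \ (\mathrm{mod}\ N)}} \xi_{ij} (\bfe_i - \bfe_j) (\bfe_i - \bfe_j)^\intercal.
\end{equation*}
The matrices $\bfX_\ell$ are independent. The pairs that occur in one $\bfX_\ell$ are disjoint, so $\bfX_\ell$ has a nonrandom orthogonal eigenbasis: its eigenvalue is $2 \xi_{ij}$ on each of the vectors $\bfe_i - \bfe_j$ that occur, and $0$ on their orthogonal complement. Thus $\rmE[e^{\theta \bfX_\ell}] \preceq e^{4 p \theta^2} \bfI$. For the partial sums $\bfS_\ell = \bfX_1 + \dots + \bfX_\ell$, inequality \eqref{eq:golden_thompson} and independence give
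\begin{equation*}
\rmE[\trace{e^{\theta \bfS_\ell}}] \leq \trace{\rmE[e^{\theta \bfS_{\ell - 1}}]\, \rmE[e^{\theta \bfX_\ell}]} \leq e^{4 p \theta^2}\, \rmE[\trace{e^{\theta \bfS_{\ell - 1}}}].
\end{equation*}
Starting from $\bfS_0 = \mathbf{0}$, we obtain $\rmE[\trace{e^{\theta \bfS_N}}] \leq N e^{4 p N \theta^2}$. Now take $\theta = \eta / (8 p N) \leq 1/2$. As $e^{\theta \norm{\bfS_N}} \leq \trace{e^{\theta \bfS_N}} + \trace{e^{-\theta \bfS_N}}$, Markov's inequality yields $\rmP(\norm{\bfS_N} > \eta) \leq 2 N e^{4 p N \theta^2 - \theta \eta} = 2 N e^{-\eta^2 / (16 p N)}$. \qed

\subsection{Proof of Lemma \ref{lemma:cost}}

Fix $j \leq K$, and put $\bft = \bft_j$ and $\nu = \nu_j$. Write
\begin{equation*}
\bfL - \nu \bfB = \calL - \nu \bfI + \bfF, \qquad \bfF = (\bfL - \calL) - \nu (\bfB - \bfI).
\end{equation*}
Then $\norm{\bfF} \leq 3 \eta$. This is clear for $\bfB = \bfI$. For $\bfB = \bfD / \bar{d}$, it follows from \eqref{eq:B_close}, because \eqref{eq:laplacian_range} and \eqref{eq:basis} give $0 \leq \nu = \bft^\intercal \bfL \bft \leq 2 \bft^\intercal \bfD \bft = 2 \bar{d}$.

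The subspaces $\calU$ and $\spanof{\bft_K, \dots, \bft_m}$ of $\calW$ have dimensions that add up to $m + 1$, so they share a unit vector $\bfx$. By \eqref{eq:basis} and Lemma~\ref{lemma:expected},
\begin{equation*}
0 \leq \bfx^\intercal (\bfL - \nu \bfB) \bfx \leq \mu_K - \nu + 3 \eta.
\end{equation*}
Hence $\mu_{K + 1} - \nu \geq \gamma - 3 \eta$.

Next, let $\bfw = (\bfI - \bfP) \bft$, which lies in $\calW \cap \calU^\perp$. It is orthogonal to $(\calL - \nu \bfI) \bfP \bft \in \calU$. Using \eqref{eq:basis} and Lemma~\ref{lemma:expected} again,
\begin{equation*}
0 = \bfw^\intercal (\bfL - \nu \bfB) \bft = \bfw^\intercal (\calL - \nu \bfI) \bfw + \bfw^\intercal \bfF \bft \geq (\gamma - 3 \eta) \norm{\bfw}^2 - 3 \eta \norm{\bfw} \norm{\bft}.
\end{equation*}
Since $\norm{\bfw} \leq \norm{\bft}$, this gives $\gamma \norm{\bfw} \leq 6 \eta \norm{\bft}$. Square and sum over $j \leq K$. \qed

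\subsection{Proof of Lemma \ref{lemma:rounding}}

Call a planted cluster $\calC$ and a returned cluster $\hat{\calC}$ \textit{partners} if $\abs{\calC \cap \hat{\calC}} > \abs{\calC \triangle \hat{\calC}}$, where $\triangle$ denotes symmetric difference. The intersection of two partners contains more than half of each, so no cluster has two partners. We may therefore relabel the returned clusters so that partners have the same index.

Suppose that node $i$ is misplaced under this labeling. The clusters $\calC$ and $\hat{\calC}$ that contain it are not partners, so $\abs{\hat{\calC}} \leq \abs{\calC \cap \hat{\calC}} + \abs{\calC \triangle \hat{\calC}} \leq 2 \abs{\calC \triangle \hat{\calC}}$. The $i^{th}$ row of $\bfP - \hat{\bfP}$ then has squared norm
\begin{equation*}
\left\lVert \frac{\bmone_{\calC}}{\abs{\calC}} - \frac{\bmone_{\hat{\calC}}}{\abs{\hat{\calC}}} \right\rVert^2 = \frac{\abs{\calC} + \abs{\hat{\calC}} - 2 \abs{\calC \cap \hat{\calC}}}{\abs{\calC} \abs{\hat{\calC}}} = \frac{\abs{\calC \triangle \hat{\calC}}}{\abs{\calC} \abs{\hat{\calC}}} \geq \frac{1}{2 \abs{\calC}} = \frac{K}{2 N}.
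\end{equation*}
Thus at most $\frac{2 N}{K} \norm{\bfP - \hat{\bfP}}_F^2$ nodes are misplaced, and each contributes $2 / N$ to the error. \qed

% ============================ %

\end{document}
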